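# The quenched phase diagram of sparse integer linear problems at large height

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study $M$ homogeneous linear equations in $N=\alpha M$ unknowns with values in $\{0,\dots,L\}$. The coefficients are independent, equal to $+1$ or $-1$ with probability $c/2N$ each, and zero otherwise. We determine the quenched phase diagram rigorously for $L=\infty$ and, when $\alpha\ne2$, in the limit $L\to\infty$ taken after $N\to\infty$. In this limit the fraction $r$ of non-zero variables solves $r=\exp(-(c/\alpha)e^{-cr/2})$, and we obtain the entropy to leading order in $\log L$. The diagram is of Van der Waals type, with a first order line at $\alpha=2$, $c>2e$, ending in a critical point. The main step is an integer version of Wendel's theorem, valid for independent, identically distributed symmetric columns. At large connectivity we also prove that the largest support of a solution jumps for every fixed $L$, including the Boolean case.

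## 1. Introduction

Statistical mechanics describes a random combinatorial problem by its solution entropy and by an order parameter, and locates the phase transitions at their singularities [2]. Annealed averages of these quantities can usually be computed, but rare instances may dominate them. A typical instance is described by the quenched average, which is seldom known exactly.

Linear systems in non-negative integers are among the basic problems of combinatorial optimization [3]. Sparse homogeneous ones describe the pathways and conservation laws of metabolic networks [4]. Colabrese, De Martino, Leuzzi and Marinari [1] introduced a random ensemble of such systems. From annealed and replica calculations they predicted a Van der Waals phase diagram, and they observed that a solver slows down in the coexistence region. Their annealed coexistence region drifts away as the bound $L$ on the variables grows. They concluded that the transition is lost for unrestricted non-negative integers.

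The rigorous results nearest to this problem treat positivity and integrality separately. Wendel's theorem [5] says that, for symmetric columns in general position, a non-negative *real* solution appears at $N=2M$. Tikhomirov [6] extended it to discrete entries, and dense real systems have also been studied with replicas [7]. These results do not cover sparse matrices of bounded mean degree. Moreover, clearing the denominators of a real solution gives only an exponential bound on its entries. Siegel's lemma [8] gives small *integer* solutions, but does not control their signs. Work on random integer programs such as [9,10] concerns dense inequalities, which leave room for rounding errors.

We show that positivity and bounded integrality can be had together. For a sparse matrix with symmetric columns, non-negative integer solutions of bounded size cover essentially the same fraction of variables as *real, unsigned* solutions do on half of the columns. This solves the ensemble of [1] at large $L$. The Van der Waals picture turns out to be exact there, and it survives at $L=\infty$. The critical point is $(c,\alpha)=(2e,2)$.

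Sec. 2 defines the model and states the results, and Sec. 3 proves them. Sec. 4 relates the two branches of the equation of state to local algorithms. The appendices contain the calculus and linear algebra that we need.

## 2. The model

We consider the system

$$\sum_{j=1}^N \xi_{j,\mu}\,x_j=0,\qquad \mu=1,\dots,M. \tag{1}$$

The coefficients are independent, with

$$\mathbb P(\xi_{j,\mu}=1)=\mathbb P(\xi_{j,\mu}=-1)=p/2,\qquad \mathbb P(\xi_{j,\mu}=0)=1-p. \tag{2}$$

We let $N\to\infty$ with $pN\to c$ and $N/M\to\alpha$, and put $k=c/2$, $d=c/\alpha$. The column of variable $j$ is $a_j\in\mathbb Z^M$. We write "w.h.p." for "with probability tending to one".

Let $\mathcal S_L$ be the set of integer solutions of *height* at most $L$, meaning $0\le x_j\le L$ for all $j$. Let $Z_L=|\mathcal S_L|$. The order parameter of [1] is the *activity* $r(x)=|\operatorname{supp}x|/N$. We put

$$f_L=\max_{x\in\mathcal S_L}r(x).$$

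Let $F$ be the union of the supports of all non-negative solutions. It is the same set for real and for integer solutions. Since solutions can be added, $f_\infty=|F|/N$.

The equation of state is

$$r=\exp\!\big(-d\,e^{-kr}\big),\qquad\text{that is,}\qquad \alpha=\frac{c\,e^{-cr/2}}{\log(1/r)}. \tag{3}$$

Its smallest and largest solutions, $r_-$ and $r_+$, are the gas and liquid branches. The *coexistence region* is the set of $(c,\alpha)$ where $r_-<r_+$. Define

$$r_*=\begin{cases}r_-&\text{if }\alpha<2,\\ r_+&\text{if }\alpha>2,\end{cases}\qquad\quad \delta=r_*-\frac{(1-e^{-cr_*/2})^2}{\alpha}.$$

**Theorem 1.** *Fix $c,\alpha>0$.*

*(a) Let $\alpha\neq2$. Then $f_\infty\to r_*$ in probability. For every $\varepsilon>0$ there is $L_0(c,\alpha,\varepsilon)$ such that, for each fixed $L\ge L_0$, w.h.p.*

$$|f_L-r_*|\le\varepsilon,\qquad \Big|\frac{\log Z_L}{N\log L}-\delta\Big|\le\varepsilon,$$

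*and all but a fraction $e^{-N}$ of the solutions in $\mathcal S_L$ satisfy $|r(x)-r_*|\le\varepsilon$.*

*(b) If $N=2M$, then $f_\infty$ converges in law to a variable equal to $r_-$ or $r_+$ with probability $1/2$ each.*

*(c) The function $r_*$ is analytic off the line $\alpha=2$. It is continuous across this line for $c\le2e$, and jumps by $r_+-r_->0$ for $c>2e$. Near the critical point,*

$$r_+-r_-\sim\sqrt{12e^{-3}(c-2e)}\quad(\alpha=2),\qquad\quad \alpha-2\sim\tfrac13e^3(r_*-1/e)^3\quad(c=2e).$$

*At fixed $d>e$, the jump obeys Maxwell's equal area rule in the $(r,\alpha)$ plane.*

Theorem 1 follows from a result that holds well beyond the ensemble (2). For independent, identically distributed columns $a_1,a_2,\dots$, let $W_n$ be the real span of the first $n$, and let $\rho_n=\dim W_n$. Put

$$q_n=\mathbb P(a_{n+1}\in W_n\mid a_1,\dots,a_n),\qquad \Delta=\prod_{\mu=1}^M\max\Big(1,\sum_{j\le N}|\xi_{j,\mu}|\Big).$$

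**Theorem 2 (integer Wendel theorem).** *Let the columns be independent and identically distributed in $\mathbb Z^M$, with $a_1$ and $-a_1$ equal in law. The law and $M$ may depend on $N$.*

*(a) Let $K$ be an independent $\mathrm{Bin}(N,1/2)$ variable. For each fixed integer $s\ge1$,*

$$\mathbb E f_\infty^{\,s}=\mathbb E\, q_K^{\,s}+O(N^{-1/2}).$$

*(b) Suppose that $\Delta\le e^{DN}$ w.h.p., where $D\ge1$ may depend on $N$. Fix $0<\varepsilon<1/2$ and let $L\ge\lceil1/\varepsilon\rceil e^{10D/\varepsilon^2}$. Then w.h.p.*

$$f_L\ \ge\ \mathbb E\,q_{\lfloor(1/2-\varepsilon)N\rfloor}-\varepsilon .$$

Part (a) shows that the fraction $1/2$ in (b) cannot be improved. If $\sum|\xi_{j,\mu}|=O(N)$, then $D$ is a constant and $L$ does not depend on $N$. For a dense $\pm1$ matrix with $M=O(N)$, the height is polynomial in $N$.

The sequence $\mathbb Eq_n$ is non-decreasing and $\sum_n(1-\mathbb Eq_n)\le M$, so $\mathbb Eq_n\ge1-M/n$. In every such ensemble, therefore, these heights suffice for an activity close to $1-2/\alpha$ or larger.

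The last result concerns the ensemble (2) at fixed $L$. Take $p=d/M$ and add the variables one at a time. Say that there is an *$\eta$-jump at $N$* if the largest support in $\mathcal S_L$ grows by at least $\eta M$ when variable $N$ is added.

**Theorem 3.** *For each $d\ge13/2$ there is $\eta>0$ with the following properties as $M\to\infty$.*

*(a) For every $\varepsilon>0$ and every fixed $L\ge L_0(d,\varepsilon)$, w.h.p. there is an $\eta$-jump at some $N$ with $|N/M-2|\le\varepsilon$.*

*(b) If $d$ exceeds an absolute constant, then for every $L\ge1$, w.h.p. there is an $\eta$-jump at some $N\le dM$.*

## 3. The disorder average

In Secs. 3.1–3.3 the columns are as in Theorem 2. By symmetry we can write $a_j=\sigma_j\hat a_j$, where the $\hat a_j$ are independent columns with the same law and the $\sigma_j$ are independent fair signs.

We will often use the following count. If a set $B$ of columns has rank $\rho$, then on $\{0,\dots,Q-1\}^B$ the map $x\mapsto\sum_{j\in B}x_ja_j$

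$$\text{takes at most } Q^\rho\Delta\text{ values, and has fibres of size at most } Q^{|B|-\rho}. \tag{4}$$

Indeed, a value is determined by $\rho$ suitable rows, and a point of a fibre is determined by its coordinates outside a basis.

### 3.1. Random signs and random dilution

The next lemma is not new. It is a form of McDiarmid's comparison between directed and undirected percolation [13]; see also [14,15].

**Lemma 4.** *Let $S$ be a uniformly random subset of $\{1,\dots,n\}$.*

*(a) For every $V\subseteq\mathbb R^n$,*

$$\mathbb P(\exists v\in V:\ \sigma_jv_j\ge0\ \text{for all }j)\ \ge\ \mathbb P(\exists v\in V:\ \operatorname{supp}v\subseteq S).$$

*(b) For fixed vectors $b,\hat a_1,\dots,\hat a_n$,*

$$\mathbb P\big(b\in\operatorname{cone}(\sigma_j\hat a_j:j\le n)\big)=\mathbb P\big(b\in\operatorname{span}(\hat a_j:j\in S)\big).$$

*Proof.* (a) Replace the support constraints by sign constraints, one coordinate at a time. Condition on the constraints on all coordinates other than $j$, and let $V'$ be the set of vectors in $V$ that meet them. If $V'$ is empty, both conditional probabilities are $0$. If $V'$ contains a vector with $v_j=0$, both are $1$. Otherwise the support constraint can be met with probability $1/2$, and the sign constraint with probability at least $1/2$.

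(b) Taking $V=\{v:\sum v_j\hat a_j=b\}$ gives "$\ge$". Now take $V=\{(z\cdot\hat a_j)_j:\ z\cdot b<0\}$. A vector of $V$ with the signs $\sigma$ separates $b$ from the cone. A vector of $V$ supported in $S$ exists exactly when $b\notin\operatorname{span}(\hat a_j:j\notin S)$. The complement of $S$ is also uniform, so this gives "$\le$". ∎

### 3.2. The quenched case for $x_j=0,1,2,\dots$

We prove Theorem 2(a). Let $\pi_n$ be the probability that a fresh column lies in the cone of $n$ others. By Lemma 4(b), $\pi_n=\mathbb Eq_{\mathrm{Bin}(n,1/2)}$. The laws $\mathrm{Bin}(n,1/2)$ and $\mathrm{Bin}(n+1,1/2)$ are at total variation distance $O(n^{-1/2})$, so $\pi_{n+1}-\pi_n=O(n^{-1/2})$.

Let $C'$ be the cone of $a_{s+1},\dots,a_N$, and let $b=-(a_1+\dots+a_s)$. We have $j\in F$ exactly when $-a_j$ lies in the cone of the other columns. Hence

$$\{-a_j\in C'\text{ for all }j\le s\}\subseteq\{b\in C'\}\subseteq\{1,\dots,s\in F\}.$$

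The outer events differ in probability by at most $s(\pi_{N-1}-\pi_{N-s})=O(N^{-1/2})$. By exchangeability and Lemma 4(b),

$$\mathbb Ef_\infty^{\,s}=\mathbb P(b\in C')+O(N^{-1/2})=\mathbb P(b\in W')+O(N^{-1/2}),$$

where $W'$ is the span of $K$ further independent columns.

If $a_1,\dots,a_s\in W'$, then $b\in W'$. If $b\in W'$, then each $a_j$ with $j\le s$ lies in the span of $W'$ and the other $s-1$ columns. Therefore

$$0\le\mathbb P(b\in W')-\mathbb Eq_K^{\,s}\le s\,(\mathbb Eq_{K+s-1}-\mathbb Eq_K)=O(N^{-1/2}).\qquad∎$$

### 3.3. The quenched case for $x_j=0,\dots,L$

We prove Theorem 2(b). We first let a reservoir of variables of either sign absorb new non-negative variables, one at a time. The reservoir performs a stationary walk in a box, so its entries never grow. (Walks that preserve a Gaussian law are used in a related way in discrepancy theory [16].) Lemma 4 will then correct the signs of the reservoir.

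Put

$$Q=\lceil e^{10D/\varepsilon^2}\rceil,\quad n_0=\lfloor(\tfrac12-\varepsilon)N\rfloor,\quad \Lambda=\lfloor\varepsilon N/4\rfloor,\quad n_1=n_0+\Lambda,\quad \bar q=\mathbb Eq_{n_0}.$$

**Lemma 5.** *Let $a_1,\dots,a_{n_1},b_1,\dots,b_u$ be independent columns, with $u\to\infty$. W.h.p. there are integers $|v_i|<Q$ and $0\le w_j<Q$ such that*

$$\sum_i v_ia_i+\sum_j w_jb_j=0$$

*and at least $(\bar q-\varepsilon)u$ of the $w_j$ are positive.*

*Proof.* Write $\mathcal Q=\{0,\dots,Q-1\}$, $A_n=(a_1,\dots,a_n)$ and $A=A_{n_1}$.

**The move.** Given $n$ and a vector $b$, divide $\mathcal Q^n\times\mathcal Q$ into the fibres of $(z,J)\mapsto A_nz+Jb$. List each fibre in order of increasing $J$, breaking ties uniformly at random. Let $h$ be the largest number of points of the fibre that share a value of $J$.

The move $T_+$ advances a point by $h$ places in its list, and $T_-$ takes it back by $h$ places. If the list runs out, the point stays where it is and the move *fails*. A successful $T_+$ strictly increases $J$, and a successful $T_-$ strictly decreases it.

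When the sign is chosen by a fair coin, the transition matrix is symmetric, so it preserves the uniform law. Let $\gamma_n(z,J;b)$ be the probability of success, over the coin and the ties. It depends on $(z,J)$ only through the fibre and $J$. Its average over a fibre $\mathcal F$ is $1-h/|\mathcal F|$.

**The walk.** Take $X^0$ uniform in $\mathcal Q^{n_1}$, and write $b_j=\sigma_j\hat b_j$. At step $j$, choose $n$ uniformly in $\{n_0,\dots,n_1-1\}$ and $J$ uniformly in $\mathcal Q$. Apply $T_{\sigma_j}$, defined with $n$ and $\hat b_j$, to the first $n$ coordinates of $X^{j-1}$ together with $J$. Keep the other coordinates. This gives $X^j$ and $J'$. With $w_j=|J'-J|$ we have

$$A(X^j-X^{j-1})+w_jb_j=0 .$$

Summing over $j$ gives the required relation, with $v=X^u-X^0$. Also, $w_j>0$ exactly when move $j$ succeeds.

Given $A$, every $X^j$ is uniform. Given $A$ and the past, move $j$ succeeds with probability $\Gamma(A,X^{j-1})$, where

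$$\Gamma(A,x)=\frac1\Lambda\sum_{n=n_0}^{n_1-1}\mathbb E_{J,b}\,\gamma_n(x_1,\dots,x_n,J;b)$$

and $b$ is a fresh column. We claim that, for $X$ uniform and independent of $A$,

$$\Gamma(A,X)\ge\bar q-\varepsilon/2-o(1)\quad\text{w.h.p.} \tag{5}$$

This suffices. Each pair $(A,X^{j-1})$ has the law of $(A,X)$, so (5) gives

$$\mathbb E\,\frac1u\sum_j\big(\bar q-\varepsilon/2-\Gamma(A,X^{j-1})\big)_+\to0.$$

By Azuma's inequality, the number of successes is $\sum_j\Gamma(A,X^{j-1})+o(u)$ w.h.p.

**Proof of (5).** First reveal the pairs $(a_i,X_i)$ in increasing order of $i$. The pair $(a_{n+1},X_{n+1})$ has the law of $(b,J)$. By Azuma's inequality, w.h.p.

$$\Lambda\,\Gamma(A,X)=\sum_{n=n_0}^{n_1-1}\gamma_n(X_1,\dots,X_{n+1};a_{n+1})+o(N). \tag{6}$$

Next fix $A$ and put $Y_n=\sum_{i\le n}X_ia_i$. Reveal $Y_{n_1}$, and then $X_{n_1},X_{n_1-1},\dots,X_{n_0+1}$ in this order. Just before $X_{n+1}$ is revealed we know $Y_{n+1}$, and $(X_1,\dots,X_{n+1})$ is uniform on the corresponding fibre $\mathcal F$. Guess that $X_{n+1}$ is the most frequent last coordinate in $\mathcal F$, taking the smallest one in case of a tie.

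The indicator of a wrong guess and the term $\gamma_n$ in (6) both have conditional mean $1-h/|\mathcal F|$. Both are known once $X_{n+1}$ is revealed. By Azuma's inequality again, the sum in (6) is w.h.p. $\mathcal E+o(N)$, where $\mathcal E$ is the number of wrong guesses.

The vector $X$ can be recovered from three pieces of data:

- the value of $Y_{n_1}$;
- the positions and true values of the wrong guesses, which then determine $Y_{n_0}$;
- a point of the fibre of $A_{n_0}$ over $Y_{n_0}$.

Put $\nu=\Lambda-(\rho_{n_1}-\rho_{n_0})$. By (4),

$$\mathbb P(\mathcal E\le t\mid A)\le Q^{-n_1}\cdot Q^{\rho_{n_1}}\Delta\cdot2^\Lambda Q^t\cdot Q^{n_0-\rho_{n_0}}=\Delta\,2^\Lambda Q^{t-\nu}.$$

Take $t=\nu-\varepsilon\Lambda/2$. When $\Delta\le e^{DN}$, the bound is at most $\exp\big(DN+N/8-(5/4-o(1))DN\big)$, which tends to zero.

Finally, $\mathbb E\nu=\sum_{n=n_0}^{n_1-1}\mathbb Eq_n\ge\Lambda\bar q$. Changing one column changes a rank by at most one, so $\nu=\mathbb E\nu+o(N)$ w.h.p. This proves (5). ∎

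*Proof of Theorem 2(b).* Split the variables into $\lceil1/\varepsilon\rceil$ blocks of nearly equal size, and let $U$ be one block. Condition on $a_j$ for $j\in U$ and on $\hat a_i$ for $i\notin U$. Let $V$ be the set of integer vectors $(v_i)_{i\notin U}$ with $|v_i|<Q$ for which

$$\sum_{i\notin U}v_i\hat a_i+\sum_{j\in U}w_ja_j=0$$

holds with some integers $0\le w_j<Q$, at least $(\bar q-\varepsilon)|U|$ of them positive.

A uniform subset $S$ of the complement of $U$ w.h.p. has at least $n_1$ elements. By Lemma 5, $V$ w.h.p. contains a vector supported in $S$. By Lemma 4(a), it w.h.p. contains a vector with $\sigma_iv_i\ge0$ for all $i$. Then $x_i=|v_i|$ for $i\notin U$ and $x_j=w_j$ for $j\in U$ define a solution of height less than $Q$.

Add the solutions obtained from all the blocks. The sum has height at most $\lceil1/\varepsilon\rceil(Q-1)\le L$ and activity at least $\bar q-\varepsilon$. ∎

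### 3.4. The equation of state and the entropy

We return to the ensemble (2) and prove Theorem 1(a) and (b). Part (c) is proved in Appendix A. Write $y_\pm=e^{-kr_\pm}$ and $\tilde g(y)=\exp(-ke^{-dy})$. The smallest fixed point of $\tilde g$ is $y_+$ and the largest is $y_-$. The following fact is proved in Appendix B.

**Proposition 6.** *Let $p\to0$ and $pM\to d$.*

*(a) Suppose $pn\to k\ne d$. Then $q_n$ converges in probability to $r_+$ if $k>d$, and to $r_-$ if $k<d$. If $k>d$, then also $\mathbb P(e_\mu\notin W_n)\to y_+$ for each unit vector $e_\mu$.*

*(b) If $K$ is $\mathrm{Bin}(2M,1/2)$, then $q_K$ converges in law to $r_-$ or $r_+$ with probability $1/2$ each, where $k=d$.*

**The largest activity.** In Theorem 2 we have $pK\to c/2=k$, and $k>d$ means $\alpha>2$. So Theorem 2(a) and Proposition 6 give the limits of $f_\infty$ in both parts of Theorem 1.

From now on let $\alpha\ne2$. Since $\Delta\le\exp\sum|\xi_{j,\mu}|$, we can take $D=d+1$. Theorem 2(b), Proposition 6 and the continuity of $r_*$ give $f_L\ge r_*-\varepsilon$ w.h.p. for large fixed $L$. The upper bound follows from $f_L\le f_\infty$.

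**Local propagation.** Call the vectors $\pm e_\mu$ *literals*, and identify a column with the set of literals that sum to it. For a set $P$ of literals, let $\Psi(P)$ be the set of literals $\ell$ such that some column contains $-\ell$ and has all its other literals in $P$.

Iterate $\Psi$ for $t$ steps. Starting from the empty set gives $P_t^-$, which increases with $t$. Starting from all literals gives $P_t^+$, which decreases with $t$. Let $F_t^\pm$ be the set of columns whose literals all lie in $P_t^\pm$, and let $C$ be the cone generated by all the columns. Induction on $t$ gives three facts.

(i) If $\ell\in P_t^-$, then $-\ell$ is a non-negative integer combination of columns. Indeed, a column $a=-\ell+\sum\ell_i$ gives $-\ell=a+\sum(-\ell_i)$. Hence $F_t^-\subseteq F$.

(ii) The literals occurring in columns of $F$ form a set $P$ with $P=-P\subseteq\Psi(P)$, because every entry of a solution must be cancelled. Hence $P\subseteq P_t^+$ and $F\subseteq F_t^+$.

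(iii) Suppose that $-\ell\in C$, and that the graph of non-zero entries is a tree up to distance $2t$ from the row of $\ell$. Then $\ell\in P_t^+$, by following the cancellations away from that row.

This graph converges locally, in probability, to a Poisson tree. Each literal lies in $\mathrm{Poisson}(k)$ columns, and each of these has $\mathrm{Poisson}(d)$ other literals. So the fraction of literals outside $P_t^\pm$ tends to $y_t^\pm$, where

$$y_{t+1}^\pm=\tilde g(y_t^\pm),\qquad y_0^-=1,\qquad y_0^+=0.$$

As $t\to\infty$ we have $y_t^\pm\to y_\pm$. Moreover,

$$|F_t^\pm|/N\to e^{-dy_t^\pm}\ \ (N\to\infty),\qquad e^{-dy_t^\pm}\to r_\pm\ \ (t\to\infty). \tag{7}$$

The two literals of a row depend on disjoint subtrees. The fraction of rows with both literals in $P_t^\pm$ therefore tends to $(1-y_t^\pm)^2$.

**The dimension.** Let $\xi_F$ be the submatrix with columns in $F$. Its rank is at most the number of rows that it meets. Its rank is at least the number of rows with both $e_\mu\in C$ and $-e_\mu\in C$. To see this, add the two representations: the result is a solution, so both use only columns of $F$.

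Let $\alpha<2$. By (i), the rank is at least $((1-y_-)^2-o(1))M$. The rows met by $F_t^-$ have both literals in $P_{t+1}^-$. By (7) and $f_\infty\to r_-$, the set $F\setminus F_t^-$ is an arbitrarily small fraction of the columns when $t$ is large. So the rank is $((1-y_-)^2+o(1))M$.

Let $\alpha>2$. By (ii), the rank is at most $((1-y_+)^2+o(1))M$. Lemma 4(b) and Proposition 6 give $\mathbb P(-\ell\in C)\to1-y_+$. By (iii), the expected fraction of literals with $\ell\in P_t^+$ and $-\ell\notin C$ is then at most $y_+-y_t^++o(1)$. Letting $t\to\infty$ gives the matching lower bound.

In both cases, w.h.p.

$$\dim\ker\xi_F=(\delta+o(1))N. \tag{8}$$

**The entropy.** By (4) and (8), $Z_L\le(L+1)^{(\delta+o(1))N}$.

For the lower bound, take a solution $x^*$ of fixed height $L_1$ whose support $B$ satisfies $|F\setminus B|\le\varepsilon N$. Then $\dim\ker\xi_B\ge(\delta-\varepsilon-o(1))N$. Put $G=\lfloor L/(L_1+1)\rfloor$. By (4) and the pigeonhole principle, $\ker\xi_B$ contains at least $(G+1)^{\dim\ker\xi_B}/\Delta$ integer vectors $v$ with $\|v\|_\infty\le G$. Each gives a different solution $Gx^*+v\in\mathcal S_L$. Thus

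$$\log Z_L\ge(\delta-\varepsilon-o(1))\,N\log(G+1)-DN .$$

Since $\varepsilon$ is arbitrary, and $L_1$ does not depend on $L$, this proves the entropy estimate.

**The typical activity.** Delete each variable independently with probability $\theta$. Call the deleted set $R$, and let $F_R\subseteq F$ be the set $F$ of the remaining system. We know the limits of $|F|/N$ and $|F_R|/N$, and $r_*$ is continuous. So for small fixed $\theta$, w.h.p. over the matrix, $\mathbb E_R|F\setminus F_R|\le\varepsilon N/2$.

Take any $T\subseteq F$, and let $\rho$ be the rank of the coordinate forms $(x_j)_{j\in T}$ on $\ker\xi_F$. Let $E_j$ be the event that $x_j$ is not in the span of the forms indexed by $(R\cap T)\setminus\{j\}$. If $j\in T\cap F_R$, then $E_j$ holds. The event $E_j$ is independent of $\{j\in R\}$, and the forms with $j\in R\cap T$ for which it holds are linearly independent. Hence $\theta\sum_{j\in T}\mathbb P(E_j)\le\rho$, and

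$$|T|\le\varepsilon N/2+\rho/\theta .$$

So $|T|\ge\varepsilon N$ forces $\rho\ge\theta\varepsilon N/2$. The number of solutions that vanish on at least $\varepsilon N$ variables of $F$ is therefore at most $2^N(L+1)^{(\delta-\theta\varepsilon/2+o(1))N}$. For large $L$, the entropy estimate shows that this is at most $e^{-N}Z_L$. This completes the proof of Theorem 1(a) and (b). ∎

### 3.5. The first order transition at fixed $L$

We prove Theorem 3. A set of $sM$ columns can be the support of a solution only if no row has entries of exactly one sign in it. For one row, this condition has limiting probability $1-2e^{-ds/2}(1-e^{-ds/2})$. At $s_0=(2\log2)/d$ this equals $1/2$.

Let $H$ be the binary entropy in natural units, and suppose that

$$\alpha_1H(s_0/\alpha_1)<\log2. \tag{9}$$

A union bound gives $\eta>0$ such that, w.h.p., no solution on the first $\alpha_1M$ variables has support size within $\eta M$ of $s_0M$. The largest support is non-decreasing as variables are added. If it passes $s_0M$ by time $\alpha_1M$, it must do so by an $\eta$-jump.

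(a) For $d\ge13/2$ we have $2H((\log2)/d)<0.68<\log2$. So (9) holds for some $\alpha_1>2$. At $\alpha=2$ we have $k=d$, and the right side of the first equation in (3), evaluated at $r=s_0/2$, is $e^{-d/2}<s_0/2$. With Appendix A, this gives $r_-<s_0/2<1/e<r_+$. Apply Theorem 1(a) at two values of $\alpha$ close to $2$, one on each side. It shows that the largest support passes $s_0M$ between them.

(b) For large $d$, (9) holds with $\alpha_1=d$. Take $N=\lfloor dM\rfloor$ and a uniform set $S$ of the columns $\hat a_j$. W.h.p. $|S|\ge2N/5$, and $\Delta\le(1+2d^2)^M$ by the arithmetic-geometric mean inequality.

By (4), for large $d$, some fibre in $\{0,1\}^S$ has at least $2^{|S|/2}$ points. This exceeds the volume of a Hamming ball of radius $|S|/10$. The difference of two distant points of the fibre is a kernel vector in $\{0,\pm1\}^S$ with support at least $N/25$. By Lemma 4(a), w.h.p. there is a Boolean solution with support at least $N/25>s_0M$. ∎

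## 4. Resolution of single instances

The slowing down observed in [1] occurs in the coexistence region. Both branches of (3) have an algorithmic meaning, even where they are not the equilibrium branch.

**Proposition 7.** *Fix $c,\alpha,\varepsilon>0$.*

*(a) A linear time algorithm w.h.p. returns a solution of bounded height and activity at least $r_--\varepsilon$. It also returns a set of at most $(r_++\varepsilon)N$ variables that contains the support of every solution.*

*(b) For each fixed $R$, the solutions with at most $R$ non-zero entries w.h.p. cover at most $(r_-+o(1))N$ variables in total.*

*Proof.* (a) Fix a large $t$. The set is $F_t^+$, by (ii) and (7). For $j\in F_t^-$, the recursion in (i) constructs a solution containing $j$ and supported within distance $2t$ of it. Add these solutions over those $j$ whose neighbourhood of radius $4t$ has at most $R'$ vertices. The height of the sum is bounded in terms of $t$ and $R'$. For large $R'$, (7) gives the stated activity.

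(b) Suppose that $j$ lies in such a solution, and that the graph is a tree up to distance $2R+2$ from $j$. The component of $j$ in the support is then a finite tree. Each literal pointing away from $j$ is cancelled by a child column. Induction from the leaves gives $j\in F_R^-$. Now use (7). ∎

Outside the coexistence region, the activity can thus be maximized to within $\varepsilon$ in linear time, with a certificate. Inside it, one of the two local procedures is wrong by a linear amount. For $\alpha<2$, pruning to any fixed depth retains at least about $(r_+-r_-)N$ variables that vanish in every solution. For $\alpha>2$, Theorem 1 gives solutions of bounded height that cannot be assembled from solutions of bounded support.

## Conclusions

For unrestricted non-negative integers, and for large bounded ones away from $\alpha=2$, the quenched ensemble of [1] is governed by the equation of state (3). The first order line, its critical end point and the mean field exponents are exact in the limit of large height. Theorem 2 reduces the limiting activity in other ensembles with symmetric columns to a question of rank.

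We have not located the transition at a fixed small $L$, and the Boolean threshold remains open. Our value of $L_0$ is not optimized. Proposition 7 limits two local procedures and is not a proof of computational hardness. The walk of Sec. 3.3 needs to list exponentially large fibres. Whether solutions of bounded height and activity close to $r_+$ can be found in polynomial time throughout $\alpha>2$ is a natural next question.

## Appendix A: The equation of state

Let $g(r)=\exp(-de^{-kr})$. This function is increasing and has a single inflection point, at which $g=1/e$. It is convex before that point and concave after it. Also $g(0)>0$ and $g(1)<1$. So it has one or three fixed points, counted with multiplicity.

If three are distinct, the middle one has $g'>1$. If $r_-<r_+$, the inflection point lies strictly between them, so $r_-<1/e<r_+$. The map $r\mapsto y=e^{-kr}$ is a decreasing bijection from the fixed points of $g$ to those of $\tilde g$, which is $g$ with $k$ and $d$ exchanged. Hence, when $r_-<r_+$,

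$$r_-<1/e<y_-,\qquad y_+<1/e<r_+. \tag{10}$$

At a fixed point put $u=kr$ and $v=dy$. Then

$$r=e^{-v},\qquad k=ue^v,\qquad d=ve^u,\qquad g'(r)=\tilde g'(y)=uv.$$

A multiple root has $uv=1$, so that $k/d=u^2e^{1/u-u}$. There are three cases.

- If $u=1$, then $k=d=e$.
- If $u>1$, then $k<d$, and the root is double and exceeds $1/e$. So it is $r_+$, and $r_-<r_+$.
- If $u<1$, then $k>d$, and the root is $r_-$, with $r_-<r_+$.

Thus $r_*$ is a simple root for $k\ne d$, and it is analytic there.

Let $k=d$. For $k\le e$ we have $g'\le1$, with equality at no more than one point, so the root is unique. For $k>e$, the solution of $r=e^{-kr}$ is a root with $g'>1$. There are then three simple roots, and $y_\pm=r_\mp$. This proves the statements on continuity and on the jump.

For $k=d>e$ put $u=kr_+$, $v=kr_-$ and $w=u-v$. Then $u/v=e^w$, and

$$\log k=\log\frac{w/2}{\sinh(w/2)}+\frac w2\coth\frac w2=1+\frac{w^2}{24}+O(w^4).$$

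This gives the square root law. At $c=2e$, (3) gives

$$\frac{d\log\alpha}{dr}=\frac1{r\log(1/r)}-e\sim\frac{e^3}2\Big(r-\frac1e\Big)^2,$$

and hence the cubic law.

At fixed $d$, (3) reads $\alpha(r)=\frac{2}{dr}\log\frac{d}{\log(1/r)}$. With $r_\pm,u,v$ taken at $\alpha=2$, the substitution $s=\log(1/r)$ gives

$$\int_{r_-}^{r_+}\alpha(r)\,dr=\frac2d\Big[s\log\frac ds+s\Big]_v^u=\frac{2(u-v)}d=2(r_+-r_-).$$

This is the equal area rule, and it completes the proof of Theorem 1(c).

## Appendix B: The span of sparse random columns

We prove Proposition 6. The asymptotic rank of sparse matrices is known over every field [11], and we borrow the pinning step from that work. For square matrices over $\mathbb F_2$, the two-point law in part (b) was found in [12]. We need a real matrix whose shape fluctuates, so we give a direct proof.

Fix $p$ and take an $m\times n$ matrix with entries (2). Let $W$ be its column span, and let $q(n,m)$ be the conditional probability that a fresh column lies in $W$. Call row $\mu$ *loose* if $e_\mu\notin W$. Equivalently, that row is a linear combination of the other rows. Let $y(n,m)$ be the fraction of loose rows.

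When columns are added, $q$ increases and $y$ decreases. When rows are added, $\mathbb Eq$ decreases. The mean rank $R(n,m)=R(m,n)$ satisfies

$$R(n+1,m)-R(n,m)=1-\mathbb Eq(n,m),\qquad R(n,m)-R(n,m-1)=1-\mathbb Ey(n,m). \tag{11}$$

In particular, $\mathbb Ey(n,m)=\mathbb Eq(m-1,n)$.

Call $(n,m)$ *regular* if

$$\sum_{0\le i<m}\ \sum_{j\ge-n}2^{-i-|j|}\,\big[\mathbb Ey(n+j,m-i)-\mathbb Ey(n+j+1,m-i)\big]\le p^{1/4}.$$

Summed over $n$, the left side is at most $6$. So for each $m$, at most $6p^{-1/4}$ values of $n$ are not regular.

**Lemma 8.** *Let $p\to0$, $pn\to k$ and $pm\to d$ along regular pairs. Then the distance from $(q,y)$ to $\{(r_-,y_-),(r_+,y_+)\}$ tends to zero in probability.*

*Proof.* **Pinning.** Choose a fixed number $s$ of uniformly random rows $\mu_1,\dots,\mu_s$. Two properties hold, also for matrices with a bounded number of rows and columns fewer.

(P1) Adding $e_{\mu_1},\dots,e_{\mu_s}$ to $W$ lowers $y$ by $o(1)$ in mean.

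(P2) W.h.p. the vectors $e_{\mu_i}$ with $\mu_i$ loose are linearly independent modulo $W$.

With probability bounded away from zero, the next $s$ columns are signed unit vectors, and their positions are then uniform. So (P1) follows from regularity. If (P2) fails, some $\mu_i$ ceases to be loose when the other unit vectors are added. This has probability $o(1)$ by (P1).

By (P2), up to an event of probability $o(1)$, a fresh column lies in $W$ exactly when it meets no loose row. So $q-e^{-dy}\to0$ in probability. Pass to a subsequence along which $y$ converges in law to some $Y$. By Appendix A, it remains to prove that $\tilde g(Y)=Y$ and $\tilde g'(Y)\le1$ almost surely.

**The fixed point equation.** Explore the graph to distance $2t$ from a uniform root row. The ball converges to a tree in which rows have $\mathrm{Poisson}(k)$ children and columns have $\mathrm{Poisson}(d)$ children. It is asymptotically independent of $y$, since the empirical law of the balls converges in probability.

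Delete the columns of the ball and its rows at distance less than $2t$. What remains is a fresh matrix $A'$, with span $W'\subseteq W$ and loose fraction $y'$. If $e_\nu\in W$ for a row $\nu$ of $A'$, then $e_\nu$ lies in the span of $W'$ and the unit vectors of the boundary rows. The boundary rows are distributed as uniform rows of $A'$. So (P1) gives $y'-y\to0$.

Call a boundary row *open* if it is loose in $A'$. In the limit, given $Y$, the boundary rows are open independently with probability $Y$. Call an inner row open if each of its child columns has an open child.

By induction from the boundary, a row that is not open has $e_\mu\in W$. Conversely, suppose that the root is open. Give it the value $1$ and proceed downwards. For each child column of a row with a non-zero value, give one open child the value that cancels this column. Give all other rows of the ball the value zero. By (P2), w.h.p. the boundary values extend to a vector orthogonal to $W'$. The resulting vector is orthogonal to $W$, so the root is loose.

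Take $t=1$. Given $Y$, the root is open with probability $\tilde g(Y)$. Given the matrix, it is loose with probability $y$. Hence $\mathbb E[\phi(Y)(\tilde g(Y)-Y)]=0$ for every continuous $\phi$, and so $\tilde g(Y)=Y$.

**Stability.** Form a multigraph $\mathcal G$ on the loose rows. Its edges are the columns with exactly two entries in loose rows. Within a component, the vectors $e_\mu$ agree up to sign modulo $W$. By (P2) with $s=2$, every component has $o(m)$ vertices w.h.p.

For each $\varepsilon>0$ there is $\beta>0$ such that, w.h.p., no set of $v\le\beta m$ rows contains two entries from each of more than $(1+\varepsilon)v$ columns. Indeed, with $v'=\lfloor(1+\varepsilon)v\rfloor+1$, the union bound

$$\sum_{v\le\beta m}\binom mv\binom n{v'}(vp)^{2v'}$$

tends to zero. So deleting $o(m)$ edges turns $\mathcal G$ into a forest. The sizes of the balls have bounded second moments, so w.h.p. the ball of the root contains no deleted edge.

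In a forest on at most $m$ vertices, at most $m/t$ vertices have three disjoint arms of $t$ edges. This is a form of the Burton–Keane count [17]. To check it, root the trees and divide them into paths by continuing from each vertex into a child of greatest height. A vertex with three arms has another child that starts a path of at least $t$ vertices, and these paths are disjoint.

Now suppose that $\tilde g'(Y)>1$ with positive probability. Given that a row of the limiting tree is open, the number of its child columns with exactly one open child is Poisson, with mean $kdYe^{-dY}=\tilde g'(Y)$. Following these columns gives a supercritical branching process. So, with a probability bounded below independently of $t$, the root is open and has three such lines of descent reaching the boundary.

Along these lines the vectors $e_\mu$ agree up to sign modulo $W$. All their rows are therefore loose, and the lines are arms in $\mathcal G$. For large $t$ this contradicts the bound $m/t$. ∎

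*Proof of Proposition 6(a).* Here $m=M$. Let $k>d$, and choose $k_1\in(d,k)$. Take regular values $n'$ and $n''\ge n$ with $pn'\to k_1$ and $pn''\to k$. By Lemma 8, w.h.p. $q_n\le q_{n''}\le r_+(k)+o(1)$.

Since $n'\ge m$, monotonicity gives

$$\mathbb Eq(n',m)\ge\mathbb Eq(m-1,n')=\mathbb Ey(n',m).$$

By Lemma 8 and (10), it follows that $q_{n'}\ge r_+(k_1)-o(1)$ with probability bounded away from zero.

Consider the average of $q_i$ over $n'\le i<n$. It lies between $q_{n'}$ and $q_n$. By Azuma's inequality it equals $1-(\rho_n-\rho_{n'})/(n-n')+o(1)$ w.h.p., so it is concentrated about its mean. That mean must then be at least $r_+(k_1)-o(1)$. Hence $q_n\ge r_+(k_1)-o(1)$ w.h.p. Let $k_1\uparrow k$ and use the continuity proved in Appendix A.

For $k<d$, take $k_1\in(k,d)$ and reverse all the inequalities. Finally, for $k>d$, applying this second case to the transposed matrix gives $\mathbb Ey(n,m)=\mathbb Eq(m-1,n)\to y_+$. ∎

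*Proof of Proposition 6(b).* The variable $K$ takes each value with probability $O(M^{-1/2})$, so $(K,M)$ is w.h.p. regular. By Lemma 8, $q_K$ is w.h.p. close to $r_-$ or $r_+$. It suffices to show that $\mathbb Eq_K\to(r_-+r_+)/2$.

Since $k=d$, both alternatives in Lemma 8 have $q+y\to r_-+r_+$. Put $\kappa=2-r_--r_+$. By (11),

$$R(n+1,m)-R(n,m-1)=\kappa+o(1)$$

for all regular pairs within $O(\sqrt M)$ of $(M,M)$. These are all but a vanishing fraction of the pairs in such a window.

Let $\phi(s,t)$ be a subsequential limit of the uniformly Lipschitz functions

$$M^{-1/2}\big[R(M+s\sqrt M,\,M+t\sqrt M)-R(M,M)\big],$$

where $R$ is interpolated between integer points. Then $\phi(s,t)=\phi(t,s)$ and $\phi(s+h,t+h)=\phi(s,t)+\kappa h$. Consequently $\phi(s,0)-\phi(-s,0)=\kappa s$, and

$$\partial_s\phi(s,0)+\partial_s\phi(-s,0)=\kappa\quad\text{for almost every }s.$$

The mean rank is concave in $n$. So its slopes $1-\mathbb Eq(\lfloor M+s\sqrt M\rfloor,M)$ converge to $\partial_s\phi(s,0)$ for almost every $s$, and they are monotone in $s$. The variable $(K-M)/\sqrt M$ converges to a centred Gaussian, whose law is symmetric. Hence $1-\mathbb Eq_K\to\kappa/2$, as required. ∎
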